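\documentclass[11pt]{article}
\usepackage{fullpage,times,url,amsthm,amsmath,amssymb,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{How Often Must the Data Be Reshuffled?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth finite-sum problems with a strongly convex objective, where the $n$ individual functions are read in sequential passes. Reshuffling between passes is known to help constant-step SGD, but it has been unclear whether a better algorithm could do without it. We prove that in the dimension-free setting, no algorithm can. If the condition number $\kappa$ is at least of order $n^4$, then after a single shuffle every algorithm needs $\Omega(\sqrt{\kappa}\log(1/\epsilon))$ passes. This matches accelerated full-gradient descent, whereas $\tilde{\Ocal}(\sqrt{\kappa/n})$ passes suffice with reshuffling. The bound holds for quadratics, for the best order as well as a random one, and for any number of gradient and proximal queries per visit. We also show that to attain the optimal rate, the data must be reordered in a constant fraction of the passes. Our construction uses individual functions with a small amount of negative curvature, and we prove that this is necessary: for convex individual functions, a new single-shuffle algorithm reaches any fixed accuracy in distance within $\Ocal(1+\sqrt{\kappa/n}\,\log n)$ passes.
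\end{abstract}

\section{Introduction}

We consider the problem
\[
\min_{x\in\reals^d}F(x)~=~\frac1n\sum_{i=1}^n f_i(x)~,
\]
where $F$ is $\lambda$-strongly convex and each $f_i$ has $L$-Lipschitz gradients. We write $\kappa=L/\lambda$. Random access to a large dataset is expensive, so the functions are usually read in passes, or \emph{epochs}. There are several ways to choose the order:
\begin{itemize}
\item \emph{Random reshuffling} draws a new permutation for every epoch.
\item \emph{Single shuffling} draws one permutation and keeps it.
\item The \emph{incremental} scheme keeps a given, possibly worst-case, order.
\end{itemize}
One can also reshuffle occasionally, so that $r$ orders are used in total. Each reshuffle rearranges the whole dataset, and it is natural to ask how many are needed.

Safran and Shamir \cite{SS20} gave the first separation between the two random schemes. After $k$ epochs of constant-step SGD on quadratics, the error is $\Omega(1/nk^2)$ with single shuffling. With reshuffling it is of order $1/(nk)^2+1/nk^3$, up to logarithms \cite{SS20,RGP20,AYS20}. Later work showed that this separation is fragile. It disappears for general smooth functions \cite{RGP20,AYS20,MKR20}, and for commuting quadratics when $k<\kappa$ \cite{SS21}. More importantly, it concerns one algorithm. The same is true of the later lower bounds for shuffling (see \cite{CLY23} and the survey \cite{Emm27}). In the other direction, Shamir \cite{Sha16} showed that for least squares with $\kappa$ somewhat smaller than $n$, one shuffle is enough for SVRG \cite{JZ13} to keep its with-replacement rate. So it could have been that reshuffling only compensates for a weakness of SGD.

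Oracle complexity theory does not settle the matter either. For convex $f_i$, and up to logarithms, deterministic algorithms need the equivalent of $\sqrt\kappa$ epochs, and randomized ones need $1+\sqrt{\kappa/n}$ \cite{LZ18,WS16}. With-replacement sampling attains the faster rate even when the $f_i$ have negative curvature of size up to $L/n$ \cite{AZ18}. The deterministic lower bound uses an instance tailored to the order of access, and a single shuffle defeats that instance. This leaves a gap of $\sqrt n$.

\begin{table}[t]
\centering\small
\def\arraystretch{1.6}
\begin{tabular}{|l||c|c|c|}
\hline
& Random Reshuffling & $r$ Orders & Single Shuffling\\\hline\hline
Upper, $\ell=L/n$ & $\sqrt{\kappa/n}\,\log(\kappa/n)$ & $\sqrt\kappa$~~\cite{Nes18} & $\sqrt\kappa$~~\cite{Nes18}\\\hline
Lower, $\ell=L/n$ & $\sqrt{\kappa/n}$~~\cite{WS16} & $\boldsymbol{\min\{\sqrt\kappa,(\kappa/n)^{2/3}r^{-1/3}\}}$ & $\boldsymbol{\min\{\sqrt\kappa,(\kappa/n)^{2/3}\}}$\\\hline
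Upper, $\ell=0$ & $\sqrt{\kappa/n}\,\log(\kappa/n)$ & $\boldsymbol{\sqrt{\kappa/n}\,\log n}$ & $\boldsymbol{\sqrt{\kappa/n}\,\log n}$\\\hline
\end{tabular}
\caption{Number of epochs needed by the best algorithm to reach a small constant accuracy, when $\kappa\ge Cnr^2$. Here $\ell$ bounds the negative curvature of the individual functions. Boldface entries are our main results. The entry from \cite{WS16} refers to the objective value and ignores logarithms.}
\label{table}
\end{table}

In this paper we show that the benefit of reshuffling does not depend on the algorithm (see Table~\ref{table}). Our contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:lower}, we prove a lower bound for all randomized algorithms that use at most $r$ orders. For $\kappa\ge Cn^4r^2$ it equals $\Omega(\sqrt\kappa\log(1/\epsilon))$ epochs, which is tight. In this regime, a single shuffle is no better than the worst order. The bound also shows that $\Omega(\sqrt{\kappa/n})$ orders are needed to finish in $\Ocal(\sqrt{\kappa/n})$ epochs.
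\item In Sec.~\ref{sec:rr}, we deduce from known results that $\tilde\Ocal(\sqrt{\kappa/n})$ epochs of random reshuffling suffice on the same class. The two schemes are therefore separated by the full factor of $\sqrt n$, up to a logarithm.
\item In Sec.~\ref{sec:convex}, we show that the lower bound requires some negative curvature. For convex $f_i$, we give a single-shuffle algorithm which at fixed accuracy loses only a factor of $\log n$, in any dimension.
\end{itemize}

We note that Jin et al.\ \cite{JKSW25} recently showed that variance-reduced methods can reuse one sequence of random samples, by solving subproblems to high accuracy and perturbing the solutions coordinatewise. That approach assumes random access, and the accuracy it needs depends on the dimension. Our results concern guarantees that hold uniformly over the dimension.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and let $e_1,e_2,\ldots$ be the standard basis vectors. The minimizer of $F$ is $x^*$. Algorithms start at the origin, and $\Delta=F(0)-F(x^*)$.

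\begin{assumption}\label{as}
$F=\frac1n\sum_{i=1}^nf_i$ is $\lambda$-strongly convex, and $n\ge2$. Each $f_i$ has $L$-Lipschitz gradients, and $f_i+\frac\ell2\norm{\cdot}^2$ is convex.
\end{assumption}

A \emph{schedule} is a list of $k$ permutations of $[n]$, one per epoch. It is an \emph{$r$-schedule} if the permutation changes at most $r-1$ times. An algorithm is told the schedule and visits the functions accordingly. While visiting $f_i$, it may make up to $w$ adaptive queries. A query at a point $y$ returns $f_i(y)$ together with either $\nabla f_i(y)$ or the proximal point $\arg\min_x f_i(x)+\frac t2\norm{x-y}^2$, for a chosen $t>\ell$. The output $\hat x$ is \emph{$\epsilon$-accurate} if
\[
\frac\lambda2\norm{\hat x-x^*}^2~\le~\epsilon\Delta~.
\]

\begin{remark}[Algorithms Covered]
We place no restriction on memory, computation or randomness, and queries need not lie in the span of earlier answers. Our lower bounds hold for all $r$-schedules simultaneously. They therefore cover random orders, orders learned during the run as in \cite{LGD22}, and orders chosen with full knowledge of the problem.
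\end{remark}

\begin{remark}[Error Measure]
If $F(\hat x)-F(x^*)\le\epsilon\Delta$, then $\hat x$ is $\epsilon$-accurate by strong convexity. So the lower bounds apply to the objective value as well.
\end{remark}

\begin{remark}[Negative Curvature]
Convexity of the $f_i$ is the case $\ell=0$, and analyses such as \cite{AYS20} allow $\ell=L$. We only use $\ell\le L/n$. Such problems arise when a small multiple of $\norm{x}^2$ is subtracted from a convex loss, as in least squares corrected for noisy features \cite{LW12}.
\end{remark}

\begin{remark}[Dimension]
Our instances have dimension $2^{\Ocal(hr)}\cdot\mathrm{poly}(n,k,w,\kappa)$, where $\sqrt h\le\sqrt n$ is the slowdown being proved. This is the only place where $w$ enters. We make no claim about smaller dimensions, and \cite{JKSW25} suggests that the answer there is different.
\end{remark}

\section{Single Shuffling and Infrequent Reshuffling}\label{sec:lower}

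We start with our main result. Single shuffling is the case $r=1$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\epsilon_0>0$ such that the following holds. Suppose that $Cr^2\lambda\le\ell\le L/n$, that $\epsilon\le\epsilon_0$, and that
\[
k~\le~c\cdot\min\left\{\sqrt\kappa~,~\sqrt{\frac\kappa n}\left(\frac{\ell}{\lambda r^2}\right)^{1/6}\right\}\cdot\log\frac1\epsilon~.
\]
Then for any $w$ and any algorithm, there is a quadratic problem satisfying Assumption~\ref{as} with this property: with probability at least $0.99$ over the algorithm's internal randomness, there is no $r$-schedule of $k$ epochs on which the output is $\epsilon$-accurate.
\end{theorem}

If $\ell\ge Cn^3r^2\lambda$, the bound is $\Omega(\sqrt\kappa\log(1/\epsilon))$. Accelerated gradient descent attains this in any order \cite{Nes18}, so the finite-sum structure is then of no use. The required $\ell$ does not grow with $L$, so on ill-conditioned problems it is a vanishing fraction of the smoothness parameter.

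The theorem also bounds the number of reshuffles. Take $\ell=L/n$ and $\epsilon=\epsilon_0$. Suppose an algorithm succeeds in $A\sqrt{\kappa/n}$ epochs, where $1\le A<c\sqrt n$. Then either $Cr^2>\kappa/n$ or $c(\kappa/nr^2)^{1/6}<A$. In both cases,
\[
r~=~\Omega\left(A^{-3}\sqrt{\kappa/n}\right)~.
\]
For constant $A$, the order must change in a constant fraction of the epochs. We do not know whether the exponent $1/6$, which interpolates between these two regimes, is optimal.

The proof appears in Sec.~\ref{sec:proofmain}. Its starting point is a chain of coordinates whose links are divided between two groups of functions, as in \cite{AS15,WS16}. Such a chain is slow to traverse if the groups are the two halves of the epoch. The instance cannot depend on the order, so we include one chain for every possible division. The matching chain then carries an exponentially small share of the error, and an algorithm could afford to leave it unsolved.

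The new idea is to make this chain impossible to ignore. We design it to be strongly convex, and yet to imitate a direction of \emph{negative} curvature on every vector the algorithm can reach. As in other polynomial lower bounds \cite{AS16}, the algorithm multiplies the error along a direction of curvature $z$ by $R(z)$, for some polynomial $R$ with $R(0)=1$. Fast convergence means that $R$ drops steeply to the right of $0$. This forces $R$ to grow exponentially to the left of $0$. The matching chain is thus amplified until it dominates the error. Each new order multiplies the number of chains we need, which is why frequent reshuffling escapes the argument.

\section{Random Reshuffling}\label{sec:rr}

To turn Thm.~\ref{thm:main} into a separation, we need an upper bound for reshuffling on the same class. It follows by combining a recent theorem of Liu \cite{Liu26} with variance reduction \cite{JZ13} and the accelerated proximal point method \cite{FGKS15}.

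\begin{theorem}\label{thm:rr}
Suppose Assumption~\ref{as} holds with $\ell\le L/n$, and $\epsilon\le1/2$. With random reshuffling and two gradients per visit, one can find $\hat x$ with $\E[F(\hat x)-F(x^*)]\le\epsilon\Delta$ in
\[
\Ocal\left(\left(1+\sqrt{\frac\kappa n}\right)\log\left(2+\frac\kappa n\right)\log\frac1\epsilon\right)
\]
epochs.
\end{theorem}

The proof appears in Sec.~\ref{sec:proofrr}. As an example, let $\kappa=Cn^4$ and $\ell=L/n$. The best single-shuffle algorithm then needs $\Theta(n^2\log(1/\epsilon))$ epochs, while $\Ocal(n^{3/2}\log n\log(1/\epsilon))$ suffice with reshuffling.

\section{Convex Individual Functions}\label{sec:convex}

Thm.~\ref{thm:main} takes effect once $\ell/\lambda$ exceeds a constant. We now show that when $\ell/\lambda$ is small, a single shuffle costs at most a factor of $\log n$ at any fixed accuracy.

Let $m=\lfloor\log_2n\rfloor$ and $\alpha=\sqrt{nL\lambda}$. Define a multigraph on the positions $[n]$ as follows. For each $j\in[n]$ and $l\in\{0,\ldots,m-1\}$, join $j$ to $j+2^l$ (modulo $n$) by an edge of weight $\alpha2^{-l}$. Let $W$ be its Laplacian, and set
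\[
a=\frac{W_{11}}2\ge\alpha~,\qquad\mu=\frac{\sqrt\epsilon\,\lambda}4~,\qquad\tau=\frac{2L}{a+\mu}~.
\]

\begin{algorithm}[H]
\caption{Single Shuffling with Multiscale Coupling}\label{alg}
\begin{algorithmic}
\STATE Draw a uniformly random permutation $\sigma$, and let $\phi_j=f_{\sigma(j)}+\frac\mu2\norm{\cdot}^2$
\STATE In a preliminary epoch, set $X_j:=0$, $z_j:=0$ and $y_j:=\nabla\phi_j(0)$ for all $j$
\STATE Set $o_j:=y_j-\frac1n\sum_iy_i$ for all $j$
\FOR{each of $k$ epochs, and $j=1,\ldots,n$}
\STATE $p:=o_j-\sum_iW_{ji}X_i$
\STATE $\tilde x:=(p-y_j)/(a+\mu)$
\STATE $z_j:=(\tilde x+\tau z_j)/(1+\tau)$, then $y_j:=\nabla\phi_j(z_j)$
\STATE $x:=(p-y_j)/(a+\mu)$, then $X_j:=X_j+x$
\ENDFOR
\STATE Return $\hat x:=\frac1{nk}\sum_jX_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Let $\epsilon\in(0,1)$, and suppose Assumption~\ref{as} holds with $\ell\le\sqrt\epsilon\,\lambda/4$. If
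\[
k~\ge~64\,\epsilon^{-3/2}\sqrt{\frac\kappa n}\,\log_2n~,
\]
then Algorithm~\ref{alg} satisfies $\E\left[\frac\lambda2\norm{\hat x-x^*}^2\right]\le\epsilon\Delta$.
\end{theorem}

The proof appears in Sec.~\ref{sec:proofconvex}. The functions need not be quadratic. Each visit takes one gradient and $\Ocal(\log n)$ vector operations, and the algorithm stores $\Ocal(n)$ vectors. It is a graph-based splitting method in the spirit of \cite{BCN24}, with gradients taken at running averages as in \cite{LZ18}. As in \cite{MKR20}, the randomness of the order is only used through gradients at points that do not depend on it. The gain comes from the choice of graph: the weight crossing the epoch boundary and the average inverse eigenvalue are both logarithmic.

Thm.~\ref{thm:convex} controls the distance rather than the objective value, and its dependence on $1/\epsilon$ is polynomial. A degenerate case of our construction shows that the with-replacement rate cannot persist at all accuracies, even for convex functions.

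\begin{theorem}\label{thm:high}
There are universal constants $c,C>0$ such that the conclusion of Thm.~\ref{thm:main} also holds when $\ell=0$, $\kappa\ge64n$, $\log(1/\epsilon)\ge Cr$ and
\[
k~\le~c\cdot\min\left\{\sqrt\kappa~,~\sqrt{\frac{\kappa\log(1/\epsilon)}{nr}}\right\}\cdot\log\frac1\epsilon~.
\]
\end{theorem}

\section{Proofs}

\subsection{Proofs of Thm.~\ref{thm:main} and Thm.~\ref{thm:high}}\label{sec:proofmain}

All problems in this subsection have the form $f_i(x)=\frac12x^\top A_ix-b^\top x$, with $A_i$ symmetric. Given a schedule, call a sequence $(i_1,\ldots,i_p)$ \emph{admissible} if it is obtained from the sequence of $nk$ visits by repeating each visit zero or more times. The \emph{reachable space} of the schedule is
\[
\Kcal~=~\mathrm{span}\left\{A_{i_p}\cdots A_{i_1}b~:~(i_1,\ldots,i_p)\text{ admissible},~p\ge0\right\}~.
\]

Every schedule is a $k$-schedule, so in the propositions below we may assume $r\le k$. Fix an even $h$ with $2\le h\le n$ and a number $\ell_0\ge0$, and assume that $\lambda,\ell_0\le L/(64n)$. Let
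\[
\beta=k\sqrt{\frac n{\kappa h}}~,\qquad\Lambda=\frac L{4n}~,\qquad I_-=[-\ell_0,\lambda]~,\qquad I_+=[\lambda,\Lambda]~.
\]
Let $I$ be the disjoint union of $I_-$ and $I_+$, and define
\[
\omega(z)=\begin{cases}\sqrt{\lambda/z}&z\in I_+\\ \exp\left(-6-hr-64\beta-(1+64\beta)\sqrt{|z|/\lambda}\right)&z\in I_-~.\end{cases}
\]
Finally, let $\mathcal P$ be the set of real polynomials $R$ of degree at most $2k+1$ with $R(0)=1$.

The proof rests on three propositions. The first reduces the problem to polynomials, the second solves the polynomial problem, and the third passes from $\Kcal$ to arbitrary algorithms.

\begin{proposition}\label{prop:construction}
Let $\pi$ be a finitely supported distribution on $I$. There is a problem satisfying Assumption~\ref{as} with $\ell=\ell_0$ and $\Delta=1$, such that for every $r$-schedule and every $x\in\Kcal$,
\[
\frac\lambda2\norm{x-x^*}^2~\ge~\inf_{R\in\mathcal P}\E_{z\sim\pi}\left[\omega(z)^2R(z)^2\right]~.
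\]
\end{proposition}

\begin{proposition}\label{prop:weights}
If $\ell_0\ge16h^3r^2\lambda$, there is a distribution $\pi$ on at most $2k+3$ points of $I$ for which this infimum is at least $\exp(-40-1800\beta)$.
\end{proposition}

\begin{proposition}\label{prop:rotation}
Suppose a problem satisfies $\norm{x-x^*}\ge\rho$ for every $r$-schedule and every $x\in\Kcal$. Then for any algorithm, there is a quadratic problem with the same $\lambda,L,\ell,\Delta$ on which, with probability at least $0.99$, the output satisfies $\norm{\hat x-x^*}^2\ge\rho^2/2$ for all $r$-schedules.
\end{proposition}

Before proving them, we derive the theorems.
\begin{itemize}
\item For Thm.~\ref{thm:main}, take $C=8192$ and $\ell_0=\ell/64$. Let $h$ be the largest even integer not exceeding $\min\{n,(\ell/(1024\lambda r^2))^{1/3}\}$. This minimum is at least $2$, so $h$ is at least half of it. For small enough $c$, the bound on $k$ gives $1800\beta\le\frac12\log(1/\epsilon)$. The three propositions yield
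\[
\tfrac\lambda2\norm{\hat x-x^*}^2~\ge~\tfrac12e^{-40}\sqrt\epsilon\,\Delta~,
\]
which exceeds $\epsilon\Delta$ if $\epsilon_0$ is small enough.
\item For Thm.~\ref{thm:high}, take $\ell_0=0$ and let $\pi$ be the point mass at $0$. Let $h$ be the largest even integer not exceeding $\min\{n,\log(1/\epsilon)/(8r)\}$. Propositions~\ref{prop:construction} and~\ref{prop:rotation} give the lower bound $\frac12\exp(-12-2hr-128\beta)\Delta$. This exceeds $\epsilon\Delta$ for small enough $c$ and large enough $C$.
\end{itemize}

\subsubsection{Proof of Proposition~\ref{prop:construction}}

The problem is a direct sum of blocks. We specify each block by its matrices $A_i$ and its minimizer $x^*$, and set $b=\bar Ax^*$, where a bar denotes the average over $i$. The initial gap of a block is then $\frac12x^{*\top}\bar Ax^*$.

\paragraph{A two-dimensional family.} For $z\in I$, let $s=2n(z+\ell_0)/L\in[0,1]$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the unit vectors $(\sqrt{s/2},\pm\sqrt{1-s/2})$, and let $\Pi_i=0$ for $i>2$. Define
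\[
B_i(z)~=~-\ell_0\,\mathrm{Id}+\frac L2\Pi_i~,\qquad v=(1,0)^\top~.
\]
Since $\Pi_1+\Pi_2=\mathrm{diag}(s,2-s)$, we have $\bar B(z)v=zv$ and $\bar B(z)\succeq z\,\mathrm{Id}$.

For an admissible sequence, $v^\top B_{i_p}(z)\cdots B_{i_1}(z)v$ is a polynomial in $z$ of degree at most $2k$. To see this, expand the product and merge adjacent equal projections. The indices $1$ and $2$ are visited $2k$ times in total. So each term is a constant times an alternating product of $p'\le2k$ projections. This product contributes $1$ if $p'=0$, and $\frac s2(s-1)^{p'-1}$ otherwise.

\paragraph{Plain blocks.} For $z\in I_+$, take $A_i=B_i(z)$ and $x^*=v$. This block satisfies Assumption~\ref{as} and has initial gap $z/2$.

\paragraph{Chain blocks.} Let $z\in I_-$. A \emph{pattern} is a list $(S_1,\ldots,S_{2r})$ of subsets of $[h]$, each of size $h/2$. There are $M\le2^{2hr}$ patterns, and we build one block for each. Put
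\[
\gamma=4\sqrt{\frac{n(\lambda+|z|)}{Lh}}\le\frac12~,\quad\theta=1-\gamma~,\quad J=\lceil1/\gamma\rceil~,\quad\tau=\lceil k/r\rceil~,\quad T=J+4r\tau+1~.
\]
Define the \emph{links} $d_j=e_j-\theta e_{j+1}\in\reals^T$ for $j<T$, and $d_T=e_T$. The matrix $D$ with rows $d_j^\top$ is the identity minus $\theta$ times a shift. Therefore
\[
\gamma\norm y\le\norm{Dy}\le2\norm y\qquad\text{for all }y\in\reals^T~.
\]

Link $j$ is held by a set $H_j\subset[h]$ of size $h/2$. Divide the links $J+1,\ldots,T-1$ into $2r$ consecutive groups of $2\tau$ links. In group $g$, the holders alternate between $[h]\setminus S_g$ and $S_g$, starting with $[h]\setminus S_g$. All other links are held by $[h/2]$. On $\reals^2\otimes\reals^T$, define
\[
A_i=B_i(z)\otimes\mathrm{Id}+\frac L8\,\mathrm{Id}\otimes\sum_{j:\,i\in H_j}d_jd_j^\top~,\qquad x^*=v\otimes\xi~,\qquad\xi_j=\max\{J+1-j,0\}~.
\]
The eigenvalues of $A_i$ lie in $[-\ell_0,L]$. Moreover,
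\[
\bar A~=~\bar B(z)\otimes\mathrm{Id}+\frac{\lambda+|z|}{\gamma^2}\,\mathrm{Id}\otimes D^\top D~\succeq~(z+\lambda+|z|)\,\mathrm{Id}~\succeq~\lambda\,\mathrm{Id}~,
\]
so the block satisfies Assumption~\ref{as}. We have $(D\xi)_j=1+\gamma(J-j)\le2$ for $j\le J$, and $(D\xi)_j=0$ otherwise. Using $\norm\xi^2\le J^3$ and $1/\gamma\le J$, we get
\begin{equation}\label{eq:gap}
x^{*\top}\bar Ax^*~\le~5(\lambda+|z|)J^3~.
\end{equation}

\paragraph{The full problem.} For each $z\in I_+$ in the support of $\pi$, include its plain block, with $x^*$ scaled so that the initial gap is $\pi(z)$. For each $z\in I_-$ in the support, include all $M$ chain blocks, each scaled to have initial gap $\pi(z)/M$. Then $\Delta=1$.

\paragraph{The matching chain imitates $B_i(z)$.} Fix an $r$-schedule. Cut it into segments of at most $\tau$ epochs, so that the permutation is constant within each segment. This takes at most $k/\tau+r\le2r$ segments. Let $S_g$ consist of the $h/2$ elements of $[h]$ that come first in segment $g$, and extend the list arbitrarily to a pattern. We call the chain blocks with this pattern \emph{matching}.

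Consider a matching block, and let $V_j=\reals^2\otimes\mathrm{span}\{e_1,\ldots,e_j\}$. Then $b\in V_{J+1}$, and $V_j$ is invariant under $A_i$ whenever $i\notin H_j$. Split each epoch of segment $g$ into two parts, just after the last visit to an element of $S_g$. Assign to the successive parts of segment $g$ the successive links of group $g$. By construction, no function visited during a part holds the link assigned to it. By induction, everything reachable by the end of a part with link $j$ lies in $V_j$. Thus all reachable vectors lie in $V_{T-1}$.

Let $u=(1,\theta^{-1},\ldots,\theta^{-(T-1)})^\top$ and $P=\mathrm{Id}\otimes u^\top$. Since $u^\top d_j=0$ for all $j<T$,
\[
PA_iy~=~B_i(z)Py\qquad\text{for all }i\in[n]\text{ and }y\in V_{T-1}~.
\]
In particular, $Pb=\bar B(z)Px^*=z(u^\top\xi)v$. For every admissible sequence, it follows that
\begin{equation}\label{eq:imitate}
PA_{i_p}\cdots A_{i_1}b~=~z(u^\top\xi)\,B_{i_p}(z)\cdots B_{i_1}(z)v~.
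\end{equation}

\paragraph{Bounding the error.} Write $x\in\Kcal$ as a linear combination of vectors $A_{i_p}\cdots A_{i_1}b$. Let $q(z)$ be the same combination of the polynomials $v^\top B_{i_p}(z)\cdots B_{i_1}(z)v$, and let $R(z)=1-zq(z)$. Then $R\in\mathcal P$, and $R$ is common to all blocks.

In each block, we bound the ratio of $\frac\lambda2\norm{x-x^*}^2$ to the initial gap. This ratio is unaffected by the scaling. In a plain block, $v^\top(x^*-x)=R(z)$, so the ratio is at least $\lambda R(z)^2/z=\omega(z)^2R(z)^2$.

In a matching block, Eq.~(\ref{eq:imitate}) gives $v^\top P(x^*-x)=(u^\top\xi)R(z)$. We have $u^\top\xi\ge J^2/2$ and $\norm u^2\le\theta^{-2T}/\gamma\le J\theta^{-2T}$. Together with Eq.~(\ref{eq:gap}), this shows that the ratio is at least
\[
\frac{\theta^{2T}R(z)^2}{20(1+|z|/\lambda)}~.
\]
Now $\theta\ge e^{-2\gamma}$, $\gamma(J+1)\le2$ and $4r\tau\le8k$. Hence
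\[
\theta^T~\ge~e^{-4-16\gamma k}~=~\exp\left(-4-64\beta\sqrt{1+|z|/\lambda}\right)~.
\]
Using $\sqrt{1+t}\le1+\sqrt t\le e^{\sqrt t}$, $\sqrt{20}\le e^2$ and $M\le e^{2hr}$, the ratio is at least $M\omega(z)^2R(z)^2$. Multiplying each ratio by the initial gap of its block and summing proves the proposition. \qed

\subsubsection{Proof of Proposition~\ref{prop:weights}}

We use the following lemma, which is proved in Appendix~\ref{app}. It says that a polynomial cannot drop steeply to the right of $0$ without growing quickly to the left.

\begin{lemma}\label{lem:poly}
Let $a,K\ge1$, $\delta\in(0,1)$, $\varrho\ge3$ and $4\varrho^2\le p\le q$. Let $R$ be a real polynomial of degree at most $N$ with $R(0)=1$, such that
\[
|R(z)|\le\delta\sqrt z~~\text{ on }[1,q]~,\qquad|R(z)|\le Ke^{a\sqrt{|z|}}~~\text{ on }[-p,1]~.
\]
Then
\[
\log\frac1\delta~\le~12\left(a+\frac{N\varrho}{\sqrt{pq}}\right)+\frac{3\log K}\varrho~.
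\]
\end{lemma}

Let $\delta=\exp(-20-900\beta)$, and suppose that some $R\in\mathcal P$ has $\omega|R|\le\delta$ on $I$. Apply the lemma to $z\mapsto R(\lambda z)$, with
\[
p=\frac{\ell_0}\lambda~,\quad q=\frac\kappa{4n}~,\quad N=3k~,\quad\varrho=2hr~,\quad a=1+64\beta~,\quad\log K=6+hr+64\beta~.
\]
The assumption $\ell_0\ge16h^3r^2\lambda$ gives $4\varrho^2\le p$, and also
\[
\frac{N\varrho}{\sqrt{pq}}~=~12\beta\sqrt{\frac{h^3r^2\lambda}{\ell_0}}~\le~3\beta~.
\]
Since $\varrho\ge4$, the lemma yields $\log(1/\delta)\le18+852\beta$, a contradiction.

By homogeneity, every polynomial $R$ of degree at most $2k+1$ therefore satisfies $\delta|R(0)|\le\max_I\omega|R|$. The linear functionals $R\mapsto\pm\omega(z)R(z)$, for $z\in I$, form a compact set in a space of dimension $2k+2$. By the separation theorem, their convex hull contains $R\mapsto\delta R(0)$. By Carath\'eodory's theorem, there are a distribution $\pi$ on at most $2k+3$ points and signs $\varsigma(z)$ such that
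\[
\delta R(0)~=~\E_{z\sim\pi}\left[\varsigma(z)\omega(z)R(z)\right]
\]
for all such $R$. For $R\in\mathcal P$, Cauchy--Schwarz gives $\E_\pi[\omega^2R^2]\ge\delta^2$. \qed

\subsubsection{Proof of Proposition~\ref{prop:rotation}}

We use a random rotation, in the spirit of the reduction to block Krylov methods in \cite{CDLLN23}. Let the given problem have dimension $d_0$. Choose $Q\ge nkw+1$ so large that $m=8Qd_0$ satisfies $(n!)^ke^{-m/10}\le0.01$. On $\reals^{d_0}\otimes\reals^m$, consider the problem with matrices $A_i\otimes\mathrm{Id}$ and vector $b\otimes e_1$. It has the same parameters, and its minimizer is $x^*\otimes e_1$. We give the algorithm the composition of these functions with a uniformly random orthogonal map $U$.

Fix an $r$-schedule and the algorithm's internal randomness. We sample $U$ gradually, maintaining a subspace $E$ on which it has been revealed. Given what has been revealed, $U$ is uniform among the orthogonal maps consistent with it. Start with $E=\{0\}$, and draw independent standard Gaussian vectors $g_1,\ldots,g_Q\in\reals^{d_0}\otimes\reals^m$. The $t$-th query $y$ is handled in two steps.
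\begin{itemize}
\item If $y\notin E$, its component orthogonal to $E$ is mapped to a uniformly random direction in $(UE)^\perp$. We generate this direction by projecting $g_t$ onto $(UE)^\perp$, and add $y$ to $E$.
\item The vector $Uy$ now determines the function value, as well as the answer $y'$ in the unrotated problem. We reveal $U^\top y'$ using independent randomness, return it, and add it to $E$.
\end{itemize}
We apply the first step to the output $\hat x$ as well.

View each $g_t$ as a $d_0\times m$ matrix, and let $Y\subset\reals^m$ be the span of all their rows. Let $\Kcal_\nu$ be the space reachable in the first $\nu$ visits. During visit $\nu$ we have
\[
UE~\subset~\Kcal_\nu\otimes e_1+\reals^{d_0}\otimes Y~.
\]
Indeed, the right-hand side grows with $\nu$, and contains $b\otimes e_1$ and every $g_t$. It is invariant under the matrix of the function being visited, and hence under its resolvents. So both steps preserve the inclusion.

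Thus $U\hat x\in x\otimes e_1+\reals^{d_0}\otimes Y$ for some $x\in\Kcal$. Projecting the second factor onto $Y^\perp$ gives
\[
\norm{U\hat x-x^*\otimes e_1}^2~\ge~\rho^2\left(1-\norm{\mathrm{proj}_Ye_1}^2\right)~.
\]
The subspace $Y$ is uniformly random of dimension $m/8$. By \cite[Lemma 2.2]{DG03},
\[
\Pr\left[\norm{\mathrm{proj}_Ye_1}^2\ge\tfrac12\right]~\le~\exp\left(\tfrac m{16}(\log4-3)\right)~\le~e^{-m/10}~.
\]
Take a union bound over the at most $(n!)^k$ schedules. Averaging over the algorithm's randomness then shows that some fixed $U$ has the required property. \qed

\subsection{Proof of Thm.~\ref{thm:rr}}\label{sec:proofrr}

We use two known results.
\begin{itemize}
\item[(a)] \cite[Theorem 1]{Liu26}. Let $G$ be an average of $n$ convex functions with $L'$-Lipschitz gradients. Let $x_G$ minimize $G$, and let $\sigma_*^2$ be the mean squared norm of the individual gradients at $x_G$. Run one epoch of SGD from $z$, in a uniformly random order, with step size $\eta\le1/(6L')$. Then for a universal constant $C_0\ge1$, the average iterate $\bar x$ satisfies
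\[
\E[G(\bar x)-G(x_G)]~\le~C_0\left(\frac{\norm{z-x_G}^2}{\eta n}+\eta\sigma_*^2\right)~.
\]
\item[(b)] \cite[Theorem 1.1]{FGKS15}. Let $\alpha\ge2\lambda$. Suppose that for any $y$, a procedure started at $y$ reduces the expected suboptimality of $F+\frac\alpha2\norm{\cdot-y}^2$ by a factor of $4(1+2\alpha/\lambda)^{3/2}$. Then $\Ocal(\sqrt{\alpha/\lambda}\log(1/\epsilon))$ calls suffice to obtain $\E[F(\hat x)-F(x^*)]\le\epsilon\Delta$.
\end{itemize}

Let $C_1=256C_0^2$. If $n<C_1$, accelerated gradient descent already gives the claimed bound. Otherwise, let $\alpha=\max\{2\lambda,C_1L/n\}$ and $g_i=f_i+\frac\alpha2\norm{\cdot-y}^2$. These functions are convex with $L'=L+\alpha$, and their average $G$ is $\alpha$-strongly convex.

Given a point $z$, spend one epoch computing $\nabla G(z)$. In the next epoch, apply (a) to the functions $g_i(x)-\inner{\nabla g_i(z)-\nabla G(z),x}$, whose average is again $G$. Write $\Gamma=G(z)-G(x_G)$. Then $\norm{z-x_G}^2\le2\Gamma/\alpha$, and
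\[
\sigma_*^2~\le~\frac1n\sum_i\norm{\nabla g_i(z)-\nabla g_i(x_G)}^2~\le~2L'\Gamma~.
\]
Take $\eta=1/(8C_0L')$. Since $L'/(\alpha n)\le2/C_1$, the expected suboptimality becomes at most $\Gamma/2$. Hence $\Ocal(\log(\alpha/\lambda))$ epochs implement the procedure in (b), and the theorem follows. \qed

\subsection{Proof of Thm.~\ref{thm:convex}}\label{sec:proofconvex}

Since $\ell\le\mu\le L$, each $\phi_j$ is convex with $2L$-Lipschitz gradients. Let $x^\circ$ minimize $F+\mu\norm{\cdot}^2$. Then $\norm{x^\circ}^2\le\norm{x^*}^2\le2\Delta/\lambda$. As $\nabla F(x^\circ)=-2\mu x^\circ$, strong convexity gives
\begin{equation}\label{eq:bias}
\lambda\norm{x^\circ-x^*}^2~\le~\frac{4\mu^2}\lambda\norm{x^\circ}^2~\le~\frac{\epsilon\Delta}2~.
\end{equation}

Define
\[
D_j(z)=\phi_j(z)-\phi_j(x^\circ)-\inner{\nabla\phi_j(x^\circ),z-x^\circ}~,\qquad\zeta_j=\nabla\phi_j(x^\circ)+\mu x^\circ-o_j~.
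\]
Convexity and smoothness give $\norm{\nabla D_j}^2\le4LD_j$. Also,
\[
\frac1n\sum_jD_j(0)~=~F(0)-F(x^\circ)-\frac{3\mu}2\norm{x^\circ}^2~\le~\Delta~.
\]
The $\zeta_j$ are the vectors $-\nabla D_j(0)$ with their mean subtracted. So $\sum_j\zeta_j=0$ and $\frac1n\sum_j\norm{\zeta_j}^2\le4L\Delta$.

Index the $nk$ steps by $t$, and let $j(t)$ be the position visited. Let $x_t$ be the vector $x$ computed at step $t$, and let $g_t=\nabla D_{j(t)}(z_{j(t)})$ after the update. Let $v_t=ax_t+\sum_iW_{j(t)i}X_i$, with $X$ taken before the update. The definition of $x_t$ says that $g_t+\mu(x_t-x^\circ)=-v_t-\zeta_{j(t)}$. Therefore
\begin{equation}\label{eq:energy}
\mu\sum_t\norm{x_t-x^\circ}^2~=~-\sum_t\inner{g_t,x_t-x^\circ}-\sum_t\inner{v_t+\zeta_{j(t)},x_t-x^\circ}~.
\end{equation}

\paragraph{The first sum.} Suppose step $t$ changes $z_j$ from $z'$ to $z$. Write $g=g_t$ and $g'=\nabla D_j(z')$. Then
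\[
x_t~=~z+\tau(z-z')-\frac\tau{2L}(g-g')~.
\]
We have $\inner{g,z-x^\circ}\ge0$, as well as
\[
\inner{g,z-z'}\ge D_j(z)-D_j(z')+\frac{\norm{g-g'}^2}{4L}~,\qquad2\inner{g,g-g'}=\norm g^2-\norm{g'}^2+\norm{g-g'}^2~.
\]
Hence $\inner{g,x_t-x^\circ}\ge\tau(\Psi_j(z)-\Psi_j(z'))$, where $\Psi_j=D_j-\norm{\nabla D_j}^2/(4L)\ge0$. Telescoping at each position gives
\[
-\sum_t\inner{g_t,x_t-x^\circ}~\le~\tau\sum_jD_j(0)~\le~\frac{2Ln\Delta}\alpha~.
\]

\paragraph{The second sum.} Let $X$ now denote the final state. Step $t$ increases $\frac12\inner{X,WX}$ by $\inner{v_t,x_t}$, so $\sum_t\inner{v_t,x_t}=\frac12\inner{X,WX}$. The columns of $W$ sum to zero, so
\[
\sum_tv_t=\sum_j\chi_jX_j~,\qquad\text{where}\quad\chi_j=a+\sum_{i>j}W_{ij}~.
\]
Both $\chi$ and $\zeta$ sum to zero, and the graph is connected. Let $W^+$ be the pseudoinverse of $W$. Maximizing over $X$, we get
\begin{align*}
-\sum_t\inner{v_t+\zeta_{j(t)},x_t-x^\circ}~&=~-\frac12\inner{X,WX}+\sum_j\inner{\chi_jx^\circ-\zeta_j,X_j}\\
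&\le~\norm{x^\circ}^2\chi^\top W^+\chi+\inner{\zeta,W^+\zeta}~.
\end{align*}

An edge between positions $i<j$ contributes half its weight times $e_j-e_i$ to $\chi$. If every edge were instead oriented from $j$ to $j+2^l$ modulo $n$, these contributions would cancel. The two orientations differ only on the edges that wrap around. So $\chi$ is the sum, over the wrapping edges, of the weight times $e_j-e_i$. These edges have total weight $\sum_l2^l\cdot\alpha2^{-l}=\alpha m$. By Cauchy--Schwarz, $(\chi^\top y)^2\le\alpha m\,y^\top Wy$ for all $y$, and so
\[
\chi^\top W^+\chi~\le~\alpha m~.
\]

The matrix $W$ is circulant. Its eigenvalue at the frequencies $\pm j$, for $1\le j\le n/2$, is $4\alpha\sum_l2^{-l}\sin^2(\pi2^lj/n)$. Keeping only the term with $2^lj/n\in(\frac14,\frac12]$ shows that this is at least $4\alpha j/n$. Thus
\[
\mathrm{tr}\,W^+~\le~\frac n{2\alpha}\sum_{j\le n/2}\frac1j~\le~\frac{nm}{2\alpha}~.
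\]
The list $(\zeta_j)$ is a uniformly random ordering of $n$ fixed vectors with sum zero. It follows that
\[
\E\inner{\zeta,W^+\zeta}~=~\frac{\mathrm{tr}\,W^+}{n-1}\sum_j\norm{\zeta_j}^2~\le~\frac{4Lnm\Delta}\alpha~.
\]

\paragraph{Combining the bounds.} The output is the average of the $x_t$. By Eq.~(\ref{eq:energy}) and Jensen's inequality,
\[
\mu nk\,\E\norm{\hat x-x^\circ}^2~\le~m\Delta\left(\frac{2\alpha}\lambda+\frac{6Ln}\alpha\right)~=~8m\Delta\sqrt{n\kappa}~.
\]
For the stated $k$, this gives $\lambda\E\norm{\hat x-x^\circ}^2\le\epsilon\Delta/2$. Together with Eq.~(\ref{eq:bias}), the theorem follows. \qed

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app}

We first bound $R$ on a complex disc around $0$, and then apply the two-constants theorem. Let $\nu=N/\sqrt{pq}$.

\subsection{Growth in a Disc}

Define
\[
Z(t)~=~\sqrt{pq}\,\sin\frac t{\sqrt{pq}}+\frac{q-p}2\left(1-\cos\frac t{\sqrt{pq}}\right)~,\qquad g(t)=R(Z(t))~.
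\]
For real $t$ we have $Z(t)\in[-p,q]$ and $-|t|\le Z(t)\le(1+|t|)^2$. There are three cases:
\begin{itemize}
\item If $Z(t)\le0$, then $|g(t)|\le Ke^{a\sqrt{|t|}}$.
\item If $0\le Z(t)\le1$, then $|g(t)|\le Ke^a$.
\item If $Z(t)\ge1$, then $|g(t)|\le1+|t|\le e^{\sqrt{|t|}}$.
\end{itemize}
So $|g(t)|\le Ke^ae^{a\sqrt{|t|}}$ on the real line.

The function $g$ is a trigonometric polynomial with frequencies in $[-\nu,\nu]$. Hence
\[
g(t)\,e^{i\nu t}\exp\left(-\sqrt2\,a\sqrt{-it}\right)
\]
is analytic in the upper half-plane, continuous up to the boundary, and tends to $0$ at infinity. For real $t$ we have $\mathrm{Re}\sqrt{-it}=\sqrt{|t|/2}$, so its modulus on the boundary is at most $Ke^a$. By the maximum principle and conjugate symmetry,
\[
|g(t)|~\le~Ke^a\exp\left(\nu|t|+a\sqrt{2|t|}\right)\qquad\text{for all }t\in\mathbb C~.
\]

Next, $Z(0)=0$, $Z'(0)=1$ and $(Z')^2=(1+Z/p)(1-Z/q)$. So the analytic function
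\[
t(z)~=~\int_0^z\frac{dy}{\sqrt{(1+y/p)(1-y/q)}}~,\qquad|z|<p~,
\]
satisfies $Z(t(z))=z$ near $0$, and hence on the whole disc. For $|z|\le p/2$ the integrand has modulus at most $2$, so $|t(z)|\le2|z|$. Therefore
\begin{equation}\label{eq:disc}
|R(z)|~\le~Ke^a\exp\left(2\nu|z|+2a\sqrt{|z|}\right)\qquad\text{for }|z|\le p/2~.
\end{equation}

\subsection{The Two-Constants Estimate}

Consider $f(\psi)=R(1-\psi^2)/(1+\psi)$ on the half-disc $\{\mathrm{Re}\,\psi\ge0,~|\psi|\le\varrho\}$. On this set, $|1-\psi^2|\le2\varrho^2\le p/2$.

On the diameter, $z=1-\psi^2$ lies in $[1,q]$ and $|1+\psi|=\sqrt z$, so $|f|\le\delta$. On the arc, Eq.~(\ref{eq:disc}) gives
\[
\log|f|~\le~\log K+a+4\nu\varrho^2+3a\varrho~.
\]
The harmonic measure of the arc at $\psi=1$ is $\frac4\pi\arctan\frac1\varrho\le\frac4{\pi\varrho}\le\frac12$. Since $\log|f|$ is subharmonic and $f(1)=1/2$,
\[
-\log2~\le~\frac12\log\delta+\frac4{\pi\varrho}\left(\log K+a+4\nu\varrho^2+3a\varrho\right)~.
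\]
Rearranging, and using $8/\pi\le3$, $\varrho\ge3$ and $a\ge1$, we obtain
\[
\log\frac1\delta~\le~2+10a+12\nu\varrho+\frac{3\log K}\varrho~\le~12(a+\nu\varrho)+\frac{3\log K}\varrho~,
\]
as required. \qed

\end{document}
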